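\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}[1]{\mathbb P\{#1\}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\sz}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{The Error Tolerance of Neurally Feasible Recall\\ in Sparse Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

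\begin{document}
\maketitle

\begin{abstract}
A sparse associative memory stores the null space of a sparse random $m\times n$ matrix on the bipartite graph of that matrix, and removes errors from a query by local computations on this graph. For $m=\Theta(n/\log n)$ and $d$ edges per coordinate, Mazumdar and Rawat correct $\Omega(n/(d^2\log^2 n))$ adversarial errors in this way. This paper studies how far that number can be raised in their model. The answer depends on the number $W$ of binary orders of magnitude occupied by the edge weights. Let $d\ge\log\log n$ and $\rho=\min\{1,\log(dW)/\log\log n\}$. We prove two results. 1) If $W$ exceeds a fixed power of $d$, there is a weight distribution for which the memory is learnt in polynomial time and a local algorithm corrects $\Omega(\rho m)$ adversarial errors of arbitrary real values. 2) For every weight distribution, no local algorithm with $o(\log n/\log\log n)$ rounds can even halve $C\rho\log(2/\rho)\,m$ errors, whatever its nodes compute. In particular, integer weights of size $n^{o(1)}$ allow $\Theta(n/\log n)$ errors, which is the best possible order and lies beyond the reach of expander decoding and $\ell_1$ minimization. Gaussian weights on the same graph provably do not allow this with fast local recall.
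\end{abstract}

\section{Introduction}
\label{sec:intro}

An associative memory holds a dataset $\cM$ of $n$-length message vectors and returns one of them when it is shown a corrupted copy. Its {\em learning phase} turns the dataset into a weighted graph. Its {\em recall phase} removes the errors by a {\em neurally feasible} algorithm, in which each node works only with what its neighbors send it. One wants a large dataset, a small graph and tolerance to many errors, all at the same time.

Hopfield networks with Hebbian weights~\cite{Hop82} hold only $O(n/\log n)$ random vectors~\cite{MPRV87}. Exponentially large datasets become possible when they form a subspace~\cite{KSS11,KSS13,MR15} or a binary expander code~\cite{CF19}. In \cite{MR17}, Mazumdar and Rawat take $\cM$ to be the null space of a random $m\times n$ matrix $B$ with $d$ i.i.d.\ sub-Gaussian weights in each column. For $m=\Theta(n/\log n)$, they recover $B$ by dictionary learning~\cite{SWW12,A16}. They then apply the expander decoder of \cite{JXHC09}, and state a tolerance of $\Omega(n/(d^2\log^2n))$ adversarial errors.

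No algorithm corrects more than $m/2$ errors, since any $m+1$ columns of $B$ are dependent. Tuning $d$ in the analysis of expander decoding~\cite{JXHC09,BGIKS08} closes part of the gap and gives $\Theta(m/\log(n/m))$ errors. The standard methods stop there. If all sets of at most $2t$ columns expand by a factor above $d/2$, then the graph defines a binary code correcting $t$ errors~\cite{SS96}, which forces $\binom nt\le 2^m$. The same limit $t=O(m/\log(n/m))$ holds for $\ell_1$ minimization with any matrix~\cite{FPRU10}. These arguments do not limit neurally feasible algorithms in general, because one real constraint can carry any amount of information.

In this paper we determine the tolerance of fast neurally feasible recall in the model of \cite{MR17}, up to a small factor. It is governed by a parameter that plays no role in expander decoding, namely the dynamic range of the weights. If the weights occupy $W$ binary orders of magnitude, then the barrier $m/\log(n/m)$ can be exceeded by a factor of about $\log W$, until the order $m$ is reached, and not by much more. To our knowledge, no local algorithm on a sparse matrix was known to pass this barrier against adversarial real errors, and no comparable impossibility result was known.

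The recall problem is closely related to compressed sensing. Reed--Solomon type constructions correct $m/2$ real errors, with dense constraints and a global algebraic decoder~\cite{AT08}. Zhang and Pfister~\cite{ZP12} reach $\Omega(m)$ errors with sparse constraints and a local decoder, for errors chosen independently of the matrix. Khajehnejad et al.~\cite{KDXH11} perturb the weights in order to use weak expanders for nonnegative signals. Closest to our construction is the work of Li and Zhang~\cite{LZ13}. They use a dense, very heavy-tailed matrix, so that one term dominates each measurement, and they look for nearly equal ratios of measurements to weights. We use the same mechanism. Their guarantees concern a fixed signal, while an adversary who knows the matrix can create cancellations and false agreements. Most of our analysis of the recall phase deals with these.

Sec.~\ref{sec:main} gives the model, the two theorems and the ideas behind them. Sec.~\ref{sec:upper} constructs the learning and recall phases, and Sec.~\ref{sec:lower} proves the impossibility result. The analysis of the learning phase is in Appendix~\ref{app:learning}.

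\section{Main results and techniques}
\label{sec:main}

\subsection{Model for datasets and for recall}

We write $\log$ for the binary logarithm and $a_+=\max\{a,0\}$. Fix constants $c,c'>0$. Throughout, $n$ is large and
\[
m=\lfloor cn/\log n\rfloor,\qquad \log\log n\le d\le c'\log n .
\]
An event holds with high probability (w.h.p.) if its probability tends to $1$.

We use the sparse-sub-Gaussian model of \cite{MR17}, generated as follows. Each column $j\in[n]$ has $d$ {\em slots}. Each slot independently receives a uniform row in $[m]$ and an independent weight distributed as a random variable $R$. Let $\cN_j$ be the set of rows received. For $i\in\cN_j$, the entry $B_{i,j}$ is the weight of the first slot that received $i$. All other entries are zero. The dataset is $\cM=\{\bx\in\reals^n:B\bx=0\}$. The network has a variable node for each column, a constraint node for each row, and the edges $(i,j)$ with $i\in\cN_j$. We put $\cN(S)=\bigcup_{j\in S}\cN_j$.

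\begin{definition}
For a positive integer $W$, the weights have {\em dynamic range $W$} if $\pr{2^{-W}\lambda<|R|\le\lambda}\ge1-1/d$ for some $\lambda>0$. We then set
\[
\rho=\min\Big\{1,\ \frac{\log(dW)}{\log\log n}\Big\}.
\]
\end{definition}

Nonzero $W$-bit integers have dynamic range $W$. Gaussian weights have dynamic range $O(\log d)$.

A query is a vector $\by=\bx+\be$ with $\bx\in\cM$. The error vector $\be$ has at most $t$ nonzero entries and may depend on $B$. As in \cite{MR17}, the recall phase receives $\bz=B\by=B\be$, works in real arithmetic, and produces an estimate $\widehat\be$. In one {\em round}, messages pass from variable nodes to constraint nodes and back.

\begin{definition}
An {\em $L$-round algorithm} is any rule in which $\widehat e_j$ is a measurable function of the whole matrix $B$ and of the values $z_i$ at graph distance less than $2L$ from $j$. It {\em halves $t$ errors} if, for every $\be$ with at most $t$ nonzero entries, all of them in $[1,2]$, at most $t/2$ coordinates have $|\widehat e_j-e_j|\ge1/2$.
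\end{definition}

Halving is a weak requirement. On a lossless expander, one round of majority voting meets it~\cite{BGIKS08}.

\subsection{Our main results}

Our first result is a memory inside the above model.

\begin{theorem}
\label{thm:upper}
Let $d^{300}\le W\le n$, and let $R=\pm2^{-w}$ with a uniform sign and an independent uniform $w\in\{0,\dots,W-1\}$. Put $t=\lfloor\rho m/1500\rfloor$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] The dataset has dimension $n-m$. The rows of $B$ are learnt, up to order and scaling, from any basis of $\cM$ in randomized polynomial time.
\item[(b)] For every $\be\in\reals^n$ with at most $t$ nonzero entries, every given bound $U\ge\|\be\|_\infty$ and every $\zeta\in(0,1)$, the neurally feasible algorithm of Fig.~\ref{fig:recall} reaches $\|\widehat\be-\be\|_\infty\le\zeta U$ in $O(W\log n+\log(1/\zeta))$ rounds.
\item[(c)] The same algorithm halves $t$ errors in $O(W)$ rounds.
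\end{enumerate}
\end{theorem}

For example, let $d=\lceil\log\log n\rceil$ and $W=\lceil\sqrt{\log n}\,\rceil$. After scaling, the weights are integers of size $n^{o(1)}$. The network has $O(n\log\log n)$ edges and corrects $\Theta(m)=\Theta(n/\log n)$ errors. This is the optimal order, and the degree needed for it is optimal as well. Indeed, if $d=o(\log\log n)$ and $\varepsilon>0$ is fixed, then the first $\varepsilon m$ rows contain the supports of about $\varepsilon^dn>m$ columns, so some $\lfloor\varepsilon m\rfloor+1$ columns are dependent.

Theorem~\ref{thm:upper} is proved in Sec.~\ref{sec:upper}. Expander decoding needs constraints that see exactly one error. We only need constraints in which one error contributes far more than the others. We show that an adversary with $t$ errors can spoil only about $t/\rho$ constraints by ties or false agreements. Expansion by a factor $O(1/\rho)$, in place of $d/2$, then makes most of the proposed corrections right. A wrong correction may be enormous, so the nodes cannot simply apply what is proposed. Each node keeps an adaptive step size, arranged so that a wrong proposal costs about as much as a right one gains.

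Our second result shows that this dependence on $W$ cannot be improved by much.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $R$ have any distribution of dynamic range $W$, and let
\[
C\rho\log(2/\rho)\,m\le t\le m .
\]
Then w.h.p.\ no algorithm with at most $\log n/(20\log\log n)$ rounds halves $t$ errors.
\end{theorem}

Suppose that $d^{300}\le W\le(\log n)^{0.9}$, so that the algorithm in Theorem~\ref{thm:upper}(c) is among those covered by Theorem~\ref{thm:lower}. For the best weights of dynamic range $W$, the number of errors that can be halved is then between $\Omega(\rho m)$ and $O(\rho\log(2/\rho)m)$. It has order $m$ if and only if $W=(\log n)^{\Omega(1)}$.

Theorem~\ref{thm:lower} also separates local from unrestricted recall. Take Gaussian weights and $d=\lceil\log\log n\rceil$. By Proposition~\ref{prop:expansion} below and Hall's theorem, any $m/3$ columns are independent, so exhaustive search corrects $m/6$ errors. Fast local recall already fails at $O(m(\log\log\log n)^2/\log\log n)$ errors. Some restriction on the number of rounds is necessary here, since a node that has seen all of $\bz$ can run the exhaustive search itself.

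The proof is in Sec.~\ref{sec:lower}. There are many columns whose $\Theta(1/\rho)$ largest weights lie in one common dyadic interval. Errors placed at random on these columns mask each other, and an induction over the rounds shows that they stay hidden among the error-free columns.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

\subsection{Learning phase}

The dictionary learning guarantees of \cite{SWW12,A16} need $\E|R|$ to be comparable to the sub-Gaussian norm of $R$, which fails for our weights. We use a form of Prange's information set decoding~\cite{Pra62}, which ignores magnitudes. Put $r=1.1\,dn/m$, and repeat the following two steps polynomially many times.
\begin{enumerate}
\item Pick a uniform set $Q$ of $\lceil 8(m/d)(d+1+3\ln m)\rceil$ coordinates. Compute the space of vectors in $\cM^\perp$ that vanish on $Q$.
\item If this space is spanned by one vector with at most $r$ nonzero entries, keep that vector, unless a multiple of it has been kept already.
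\end{enumerate}

\begin{proposition}
\label{prop:learning}
W.h.p., $B$ has rank $m$, each row has at most $r$ nonzero entries, and the vectors kept are exactly the rows of $B$ up to scaling.
\end{proposition}

The proof is in Appendix~\ref{app:learning}. We scale each learnt row so that its largest entry has magnitude $1$. All nonzero magnitudes then lie in $[2^{-W},1]$. The two properties below are invariant under scaling and permuting rows, so we continue to call the matrix $B$.

\subsection{Recall phase}

We use the parameters
\begin{equation}
\label{eq:par}
q=1.01,\quad p=\frac{\log q}{W},\quad h=100p,\quad \eta=2^{-200d-1},\quad \kappa=\frac{3r}{\eta},\quad k=1+\lceil6/\rho\rceil,
\end{equation}
and write $\sz a=|a|^p$. Note that $\log\kappa=O(d)$, so $r\le\kappa\le2^W$. Also $hd\le1/2$ and $k\le8/\rho=o(d)$. The choice of $p$ ensures that changing $a$ by a factor of at most $2^W$ changes $\sz a$ by a factor of at most $q$.

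\subsubsection{Two properties of the weighted graph}

\begin{proposition}
\label{prop:expansion}
Let $\beta=o(d)$ be a positive integer. W.h.p., $|\cN(S)|\ge\beta|S|$ for every $S\subseteq[n]$ with $|S|\le m/(3\beta)$.
\end{proposition}

\begin{proof}
The probability that some set of size $s\le m/(3\beta)$ fails is at most
\[
\binom ns\binom m{\beta s}\Big(\frac{\beta s}m\Big)^{ds}
\le\Big[e^{\beta+1}\beta\,\frac nm\Big(\frac{\beta s}{m}\Big)^{d-\beta-1}\Big]^s
\le\Big[(3e)^{\beta+1}\beta\,\frac nm\,3^{-d}\Big]^s .
\]
The last bracket is $o(1)$ because $n/m=O(2^d)$ and $\beta=o(d)$. Now sum over $s\ge1$.
\end{proof}

The second property says that no assignment of values to the constraints can be nearly proportional to the columns of $B$ on too many edges.

\begin{definition}
Let $\bv\in\reals^m$ be nonnegative. A {\em bundle} for $\bv$ is a pair $(j,I)$ with $I\subseteq\cN_j\cap\supp\bv$ such that the numbers $v_i/|B_{i,j}|$, $i\in I$, are within a factor $\kappa$ of each other. Two bundles are {\em disjoint} if they share no edge $(i,j)$.
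\end{definition}

\begin{proposition}
\label{prop:bundles}
W.h.p., for every nonnegative $\bv$ and every family of pairwise disjoint nonempty bundles for $\bv$,
\begin{equation}
\label{eq:bundles}
\sum_{(j,I)}(|I|-k)_+\,\min_{i\in I}\sz{v_i}\ \le\ q\sum_{i=1}^m\sz{v_i}.
\end{equation}
\end{proposition}

\begin{proof}
It is enough to show that always $\sum(|I|-k)_+\le q|\supp\bv|$. To deduce \eqref{eq:bundles}, set to zero the entries with $\sz{v_i}\le\theta$, apply this bound to the bundles that avoid those entries, and integrate over $\theta>0$.

Let $V=\supp\bv$ have size $b\ge1$, and let $\phi_i=\lfloor\log v_i\rfloor\bmod W$ for $i\in V$. Give a slot with row $i\in V$ and weight $\pm2^{-w}$ the residue $\phi_i+w\bmod W$. Call a set of slots of one column {\em aligned} if all its rows lie in $V$ and all its residues are within cyclic distance $\log\kappa+1$ of the first one. Disjoint bundles give disjoint aligned sets. Let $Z_j$ be the maximum of $\sum(|I|-k)$ over families of disjoint aligned sets $I$ of size greater than $k$ in column $j$. We have to show that $\sum_jZ_j\le qb$ for every pair $(V,\phi)$.

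Fix $(V,\phi)$, and put $\sigma=2\log\kappa+3=O(d)$ and $y=mW/(2db\sigma)\ge1$. A given set of $s$ slots is aligned with probability at most $(b/m)^s(\sigma/W)^{s-1}$, and disjoint sets of slots are independent. Bounding the maximum by a sum over all families, we obtain
\[
\ln\E\,y^{Z_j}\le\sum_{s>k}d^sy^{s-k}\Big(\frac bm\Big)^s\Big(\frac\sigma W\Big)^{s-1}
=\Big(\frac{db}m\Big)^k\Big(\frac\sigma W\Big)^{k-1}
\le\frac{db}m\Big(\frac{d\sigma}W\Big)^{k-1}\le\frac bn .
\]
The last step uses $W/(d\sigma)\ge\sqrt{dW}$ and $(dW)^{3/\rho}\ge\log^3n\ge dn/m$. The columns are independent, so $\pr{\sum_jZ_j>qb}\le e^by^{-qb}$.

There are at most $(emW/b)^b=(2ed\sigma y)^b$ pairs $(V,\phi)$ with $|V|=b$. One of them fails with probability at most
\[
\big(2e^2d\sigma\,y^{-0.01}\big)^b\le\big(2e^2d\sigma\,(2d\sigma/W)^{0.01}\big)^b .
\]
The base is $O(d^{2.02-3})=o(1)$. Summing over $b$ completes the proof.
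\end{proof}

From now on we fix a matrix satisfying Propositions~\ref{prop:learning}--\ref{prop:bundles}, with $\beta=20k$. Since $3t\le m/(60k)$, every set of at most $3t$ columns expands by the factor $20k$. The rest of this section is deterministic.

\subsubsection{Votes}

Given an estimate $\widehat\be$, let $\bu=\be-\widehat\be$. Constraint node $i$ computes its gap $g_i=z_i-(B\widehat\be)_i=(B\bu)_i$. Variable node $j$ forms the ratios $f_{i,j}=g_i/B_{i,j}$ for $i\in\cN_j$.

\begin{definition}
\label{def:vote}
For each nonzero ratio $\delta$ at node $j$, let $I=\{i\in\cN_j:|f_{i,j}-\delta|\le\eta|\delta|\}$, and give $\delta$ the {\em strength} $(|I|-k)_+\sz\delta$. Let $\omega_j$ be the largest strength, or $0$ if all ratios vanish. If $\omega_j>0$, node $j$ {\em votes} for a ratio $\delta_j$ of this strength, whose set is denoted by $I_j$. The vote is {\em correct} if $|u_j-\delta_j|\le2\eta|\delta_j|$, and {\em false} otherwise.
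\end{definition}

Let $X=\sum_j\sz{u_j}$. Let $Z=\sum_j\omega_j$ be the total strength of the votes, and let $F$ be the total strength of the false ones.

\begin{lemma}
\label{lem:votes}
If $|\supp\bu|\le3t$, then $Z\ge16X$ and $F\le Z/4$.
\end{lemma}

\begin{proof}
Let $\mu_i=\max_j|B_{i,j}u_j|$ and $M=\sum_i\sz{\mu_i}$. For $i\in\cN_j$ we have $\sz{\mu_i}\ge\sz{u_j}/q$. Apply expansion to the sets $\{j:\sz{u_j}>\theta\}$ and integrate over $\theta$. This gives
\begin{equation}
\label{eq:MX}
qM\ge20kX .
\end{equation}

{\em Most constraints are dominated by one term.} Let $H_j=\{i\in\cN_j:0<\mu_i\le\kappa|B_{i,j}u_j|\}$, and let $D_j$ consist of the elements of $H_j$ that lie in no other $H_{j'}$. Each $(j,H_j)$ is a bundle for $(\mu_i)$, so \eqref{eq:bundles} gives $\sum_j|H_j|\sz{u_j}\le q^2M+kX$. Every $i$ with $\mu_i>0$ lies in some $H_j$, and it lies in at least two of them unless it belongs to some $D_j$. Since $\sz{\mu_i}\le q\sz{u_j}$ on $H_j$,
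\[
2M-\sum_j\sum_{i\in D_j}\sz{\mu_i}\le\sum_j\sum_{i\in H_j}\sz{\mu_i}\le q^3M+qkX .
\]
For $i\in D_j$ we have $\mu_i=|B_{i,j}u_j|\le|u_j|$. Together with \eqref{eq:MX}, this yields
\begin{equation}
\label{eq:G}
G:=\sum_j(|D_j|-k)_+\sz{u_j}\ge(2-q^3)M-(1+q)kX\ge0.86M .
\end{equation}

{\em Dominated constraints produce votes.} If $i\in D_j$, every other term of $g_i$ is smaller than $\mu_i/\kappa$ in magnitude. Hence
\begin{equation}
\label{eq:ratio}
|f_{i,j}-u_j|\le r|u_j|/\kappa=\eta|u_j|/3 .
\end{equation}
In particular $|f_{i,j}|\ge2|u_j|/3$, and the set $I$ of the ratio $f_{i,j}$ contains $D_j$. Thus $\omega_j\ge(|D_j|-k)_+\sz{u_j}/q$. It follows that $Z\ge G/q\ge0.85M\ge16X$.

{\em Little room remains for false votes.} Suppose that $j$ votes and $i\in I_j\cap D_j$. Then $|u_j|\le\frac32|f_{i,j}|\le3|\delta_j|$, and \eqref{eq:ratio} shows that the vote is correct. Therefore the nonempty sets $D_j$, together with the sets $I_j$ of the false votes, form pairwise disjoint bundles for $(|g_i|)$. We have $\sz{g_i}\ge\sz{u_j}/q^2$ on $D_j$ and $\sz{g_i}\ge\sz{\delta_j}/q^2$ on $I_j$. By \eqref{eq:bundles} and $|g_i|\le r\mu_i$,
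\[
G+F\le q^3\sum_i\sz{g_i}\le q^4M .
\]
Now \eqref{eq:G} gives $F\le0.19M\le Z/4$.
\end{proof}

\subsubsection{Iterative decoding with adaptive steps}

The algorithm is shown in Fig.~\ref{fig:recall}, where $T=O(W)$ is the least odd integer with $T\ge400/h$. Node $j$ keeps a step size $s_j$. A vote that is too large for the step size only increases $s_j$. Any other vote is applied. This is a form of noisy search with backtracking~\cite{FRPU94}. Each phase starts with negative step sizes, so a node has to collect many votes before it moves at all. This keeps the number of wrong coordinates small.

\begin{figure}[t]
\hrule\smallskip
\textbf{Recall algorithm}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\REQUIRE The vector $\bz=B\be$, the matrix $B$, and a positive bound $U\ge\|\be\|_\infty$.
\STATE Set $\widehat\be=0$ and $A=4\sz U$.
\FOR{each phase}
\STATE Every variable node sets $s_j=-A$.
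\FOR{$T$ rounds, at all variable nodes $j$ in parallel}
\STATE Record $\widehat e_j$, and compute $\omega_j$ and $\delta_j$ from the current gaps (Definition~\ref{def:vote}).
\IF{$\omega_j>0$ and $s_j+h\omega_j\le\sz{\delta_j}$}
\STATE $s_j\leftarrow s_j+h\omega_j$. \hfill({\em wait})
\ELSIF{$\omega_j>0$}
\STATE $\widehat e_j\leftarrow\widehat e_j+\delta_j$ and $s_j\leftarrow2\max\{s_j,\sz{\delta_j}\}-s_j-h\omega_j$. \hfill({\em move})
\ENDIF
\ENDFOR
\STATE Replace each $\widehat e_j$ by the median of its $T$ recorded values.
\STATE Set $\widehat e_j=0$ wherever $\sz{\widehat e_j}\le A/16$. Then set $A\leftarrow A/2$.
\ENDFOR
\end{algorithmic}
\smallskip\hrule
\caption{The recall phase. The threshold $A$ follows a fixed schedule, so all operations are local.}
\label{fig:recall}
\end{figure}

Within a phase, put $\ell_j=\sz{u_j}$ if $u_j\ne0$ and $\ell_j=-A$ if $u_j=0$. Define the potential
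\[
\psi_j=A+2\max\{\ell_j,s_j\}-s_j .
\]

\begin{lemma}
\label{lem:step}
We always have $s_j\ge-A$. A false vote increases $\psi_j$ by at most $(h+2p)\omega_j$. A correct vote decreases $\psi_j$ by at least $(h-2p)\omega_j$.
\end{lemma}

\begin{proof}
We drop the index $j$ and use primes for the new values. Let $D=\sz\delta$, so that $D\le\omega\le dD$, and let $v=\max\{s,D\}$. Waiting increases $s$. After a move, $s'=2v-s-h\omega$ satisfies
\begin{equation}
\label{eq:s}
0<(1-hd)D\le s'\le v .
\end{equation}
This proves the first claim.

Consider any vote. Waiting increases $\psi$ by at most $h\omega$. For a move, note that $(a+b)^p\le a^p(1+pb/a)\le a^p+pb^p$ whenever $a\ge b>0$. Hence $\ell'\le\max\{\ell,D\}+pD$, and \eqref{eq:s} gives
\[
\psi'-A\le2\max\{\ell,v\}+2pD-s'=s+2(\ell-v)_++h\omega+2pD\le\psi-A+h\omega+2pD .
\]

Now let the vote be correct. Then $|u|\ge|\delta|/2$, so $D\le\ell+pD$. If the node waits, then $s'\le D\le\ell+pD$, and
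\[
\psi'-A\le2\ell+2pD-s-h\omega\le\psi-A-h\omega+2pD .
\]
If it moves, then $\ell'\le(2\eta)^pD=4^{-hd}D\le(1-hd)D\le s'$, where we used $hd\le1/2$. Therefore
\[
\psi'-A=s'=2\max\{s,D\}-s-h\omega\le\psi-A-h\omega+2pD .
\]
In all cases $2pD\le2p\omega$, which finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:phase}
At the start of every phase, $|\supp\widehat\be\setminus\supp\be|\le t/4$ and $X\le tA/4$.
\end{lemma}

\begin{proof}
Both statements hold initially. Assume that they hold at the start of a phase, and let $\Psi=\sum_j\psi_j$. At that time $|\supp\bu|\le5t/4$, so
\[
\Psi=2A|\supp\bu|+2X\le3tA .
\]
At all times $\psi_j\ge0$, and $\psi_j\ge A$ if $u_j\neq0$. Hence $|\supp\bu|\le3t$ as long as $\Psi\le3tA$. In that case Lemmas~\ref{lem:votes} and~\ref{lem:step} show that the next round changes $\Psi$ by at most
\[
-h(Z-2F)+2pZ\le-0.48\,hZ\le-hX .
\]
By induction this holds in every round of the phase. So the values of $X$ at the $T$ recorded estimates add up to at most $3tA/h$.

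For each $j$, at least half of the recorded values are at least as far from $e_j$ as their median is. After the medians are taken, we thus have $X\le(2/T)(3tA/h)\le tA/64$. At most $t/4$ coordinates outside $\supp\be$ can then survive the threshold $A/16$. Since $\sz\cdot$ is subadditive, thresholding adds at most $A/16$ to $X$ for each coordinate in $\supp\be$, and it adds nothing elsewhere. The phase ends with $X\le tA/64+tA/16\le t(A/2)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (a) is Proposition~\ref{prop:learning}. By Lemma~\ref{lem:phase}, after $l$ phases we have
\[
\sum_j|e_j-\widehat e_j|^p\le2^{-l}\,t\,U^p .
\]
Taking $l=\lceil\log t+p\log(1/\zeta)\rceil$ gives (b), since a phase has $O(W)=O(1/p)$ rounds. For (c), take $U=2$ and $l=2$. Then at most $4^pt/4\le t/2$ coordinates have $|e_j-\widehat e_j|\ge1/2$.
\end{proof}

\begin{remark}
Integer errors are recovered exactly by rounding. For real errors, the support of $\widehat\be$ at the end of a phase eventually contains that of $\be$, and it has size at most $5t/4$. By Lemma~\ref{lem:votes}, any $3t$ columns are independent, so one linear solve then gives $\be$ exactly.
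\end{remark}

\section{Proof of Theorem~\ref{thm:lower}: Limits of neurally feasible recall}
\label{sec:lower}

We construct a random error vector whose support cannot be located from local information. As in other lower bounds for local algorithms~\cite{Mon15,CMW20}, we pass to an estimation problem on a random tree. The step that hides errors among error-free columns is similar to privacy amplification by shuffling~\cite{FMT21}.

We use the Mecke equation~\cite[Theorem~4.1]{LP17}: a Poisson process $\Pi$ with finite intensity $\mu$ satisfies $\E\sum_{c\in\Pi}f(c,\Pi)=\int\E f(c,\Pi+c)\,\mu(dc)$ for $f\ge0$. Here $\Pi+c$ is $\Pi$ with the point $c$ added.

\subsection{The error distribution}

Split the interval in the definition of the dynamic range into $W$ dyadic intervals. Take the highest one that has probability at least $1/(dW)$, and rescale $R$ so that it is $(1/2,1]$. Then
\[
\pr{1/2<|R|\le1}\ge\frac1{dW},\qquad \pr{2^{-W}<|R|\le1}\ge1-\frac2d .
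\]
Put
\[
\tau=0.9\,t/m,\qquad a=\lceil10^6\tau^{-1}\ln(2/\tau)\rceil,\qquad\Lambda=d^{\,a}.
\]
For a large enough $C$, the assumption on $t$ gives $\rho<1$ and $a\rho\le0.1$. Consequently
\begin{equation}
\label{eq:budget}
\Lambda\le(dW)^a\le(\log n)^{0.1},\qquad dW\le(\log n)^{0.001},\qquad a\le d .
\end{equation}

Call a column {\em eligible} if the weights of its first $a$ slots have magnitudes in $(1/2,1]$, and those of its other slots have magnitudes in $(2^{-W},1]$. This has probability $\alpha\ge(dW)^{-a}/10$. Let $\nu$ be the law of the vector $\bb=(b_1,\dots,b_d)$ of slot weights of an eligible column. Its coordinates are independent.

Each eligible column is independently in error with probability $\pi=0.9\,t/(\alpha n)$. The other columns are never in error. The value of an error has the law $\gamma$ of
\[
\frac32+\frac{\xi}{2\xi_0},\qquad\xi_0=\sqrt{24\ln d},
\]
where $\xi$ is a standard Gaussian conditioned on $|\xi|\le\xi_0$. This value lies in $[1,2]$, and its density is at most $\xi_0$. By \eqref{eq:budget},
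\begin{equation}
\label{eq:N}
N:=(1-\pi)\alpha n/m=\Omega\big((\log n)^{0.9}\big),\qquad\pi(1+\Lambda)\le1 .
\end{equation}

\subsection{Errors stay hidden on the tree}

Consider the following random tree. Each column has a {\em type} $(\bb,s)$, where $s\in[d]$ is the slot that joins it to its parent, and $s=0$ at the root. Each of its other slots leads to a new constraint. For each $s\in[d]$, a constraint has a Poisson$(\alpha n/m)$ number of child columns attached by slot $s$, with independent weight vectors of law $\nu$. Errors are placed as above, and each constraint displays its value $z$.

The {\em view of depth $l$} of a column is empty for $l=0$. For $l\ge1$ it lists, for every child constraint, the value $z$ and the multiset of the records of its children. The {\em record} of a child is its type together with its view of depth $l-1$. Let $P^l_{\bb,s,x}$ be the law of the view of depth $l$ of a column of type $(\bb,s)$ whose own error value is $x$.

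\begin{lemma}
\label{lem:hidden}
For every $l$ there is a function $\Delta_l(\bb)\in[0,1]$ with $\E_\nu\Delta_l\le1/8$ such that
\begin{equation}
\label{eq:dom}
P^l_{\bb,s,x}(\cA)\le\Lambda\,P^l_{\bb,s,0}(\cA)+\Delta_l(\bb)
\end{equation}
for all types $(\bb,s)$, all $x\in[1,2]$ and all events $\cA$.
\end{lemma}

\begin{proof}
Take $\Delta_0=0$. We assume the claim for $l$ and prove it for $l+1$. All $o(1)$ terms below are uniform in $l$.

By \eqref{eq:dom}, the minimum of the measures $P^l_{\bb,s,x}$ and $\Lambda P^l_{\bb,s,0}$ has mass at least $1-\Delta_l(\bb)$. Scale it down to a measure $H_{\bb,s,x}$ of mass exactly $1-\Delta_l(\bb)$. The children of a constraint now split into three independent Poisson processes:
\begin{itemize}
\item the {\em clean} children, with intensity $N\,\nu(d\bb)\,P^l_{\bb,s,0}(dv)$ for each $s$, where $v$ denotes the view;
\item the {\em hidden} errors, with intensity $\tau\,\nu(d\bb)\,\gamma(dx)\,H_{\bb,s,x}(dv)$ for each $s$;
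\item the remaining errors, which we call {\em exposed}.
\end{itemize}
A hidden error contributes $y=b_sx$ to the constraint. Let $Y$ be the sum of these contributions. The mass of $H_{\bb,s,x}$ does not depend on $x$, so the values of the hidden errors are i.i.d.\ with law $\gamma$, independently of their types.

\medskip\noindent{\em Step 1: The records reveal almost nothing about $Y$.}
Let $\Pi$ be a Poisson process, and let $c$ be an independent point whose density with respect to the intensity of $\Pi$ is $f\le K$. By the Mecke equation, the law of $\Pi+c$ has density $\sum_{c'\in\Pi}f(c')$ with respect to the law of $\Pi$. This sum has mean $1$ and variance at most $K$. So adding $c$ changes the law of $\Pi$ by at most $\sqrt K$ in total variation. For several independent points these bounds add up.

We apply this to the process of clean records. Since $H_{\bb,s,x}\le\Lambda P^l_{\bb,s,0}$, $\tau\le1$ and $|y|\le2|b_s|$, the intensity of the hidden pairs (contribution, record) has density at most $2\Lambda\xi_0/(N|y|)$ with respect to the product of $dy$ and the clean intensity. Let $g(y)\,dy$ be the intensity of the contributions alone. It has mass at most $d$ and is supported on $2^{-W}\le|y|\le2$. Given the contributions, the hidden records are independent, with densities at most $K(y)=2\Lambda\xi_0/(N|y|g(y))$. Deleting the hidden records, while keeping $Y$, therefore changes the joint law by at most
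\[
\varepsilon:=\int g\sqrt K\,dy\le\Big(\int g\,dy\int gK\,dy\Big)^{1/2}=O\Big(\sqrt{d\,\Lambda\,\xi_0W/N}\Big).
\]
By \eqref{eq:budget} and \eqref{eq:N}, we have $(1+\Lambda)d\varepsilon=o(1)$.

Now take a column of type $(\bb,s)$ with value $x$, and delete the hidden records at all its child constraints. The resulting view can be generated from the vector $(b_ix+Y_i)_{i\ne s}$ without knowing $x$, by sampling the clean and exposed children afresh. Here $Y_1,\dots,Y_d$ are independent copies of $Y$. Let $\widetilde P_{\bb,x}$ be the law of $(b_ix+Y_i)_{i\in[d]}$. It is enough to find $\widetilde\Delta(\bb)\ge0$ such that, for all $x\in[1,2]$ and all events $\cA$,
\begin{equation}
\label{eq:ideal}
\widetilde P_{\bb,x}(\cA)\le\Lambda\widetilde P_{\bb,0}(\cA)+\widetilde\Delta(\bb),\qquad\E_\nu\widetilde\Delta\le0.02+o(1).
\end{equation}
Such an inequality is preserved by randomized processing, so we can then take $\Delta_{l+1}=\min\{1,\widetilde\Delta+(1+\Lambda)d\varepsilon\}$.

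\medskip\noindent{\em Step 2: The hidden errors have enough weight.}
Let $c_{i,1},c_{i,2},\dots$ be the weights by which the hidden errors attach to the $i$th child constraint, and let $V_i=\sum_uc_{i,u}^2$. We claim that, with probability at least $0.98$ over these weights and an independent $\bb\sim\nu$,
\begin{equation}
\label{eq:good}
V_i\ge64b_i^2\ \text{ for all }i\in[d],\qquad\text{and}\qquad\sum_{i=1}^d\frac{b_i^2}{V_i}\le\frac{1600}\tau .
\end{equation}

For $c\le1/2$, let $n_c=|\{s:|b_s|\ge c\}|$. This is $a$ plus a sum of independent indicators, so $\E n_c^2\le2(\E n_c)^2$. By Cauchy--Schwarz and $\E\Delta_l^2\le1/8$, we get $\E[\Delta_ln_c]\le\frac12\E n_c$. Thus the expected number of hidden weights of magnitude at least $c$ at a constraint is at least $\frac\tau2\E n_c$.

Put $\bar b_s=\min\{|b_s|,1/2\}$, and let $\mu$ be $\tau/2$ times the sum of the laws of $\bar b_1,\dots,\bar b_d$. We have just shown that the tails of the hidden intensity dominate those of $\mu$. Hence we can couple so that $V_i\ge\bar V_i$, where $\bar V_i$ is the sum of the squares of a Poisson process of intensity $\mu$, independent of $\bb$.

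Let $J(c)=\mu([c,\infty))$, which is at least $\tau a/2$ for $c\le1/2$. If $\bar V_i<256c^2$, then the process has fewer than $256$ points in $[c,\infty)$. This has probability at most $2^{256}e^{-J(c)/2}$. Also $\mu\{c:J(c)\le\theta\}\le\theta$ for all $\theta\ge0$, so $\int e^{-J/4}d\mu\le4$. Therefore
\[
\sum_i\pr{\bar V_i<256\,\bar b_i^2}\le\frac2\tau\,2^{256}\int e^{-J/2}d\mu\le\frac{2^{259}}\tau\,e^{-\tau a/8}\le0.01 .
\]
Next, the Mecke equation gives
\[
\E\sum_i\frac{\bar b_i^2}{\bar b_i^2+\bar V_i}=\frac2\tau\int\E\,\frac{c^2}{c^2+\bar V_1}\,\mu(dc)=\frac2\tau\,\pr{\bar V_1>0}\le\frac2\tau .
\]
So this sum is at most $200/\tau$ with probability at least $0.99$. Since $|b_i|\le2\bar b_i$, the two events together imply \eqref{eq:good}.

\medskip\noindent{\em Step 3: The hidden errors absorb the value $x$.}
Fix $\bb$ and the weights $c_{i,u}$, and assume \eqref{eq:good}. We have $Y_i=\sum_uc_{i,u}(\frac32+\frac{\xi_{i,u}}{2\xi_0})$, with independent copies $\xi_{i,u}$ of $\xi$. Adding $b_ix$ to $Y_i$ is the same as adding
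\[
\theta_{i,u}=2\xi_0\,b_ix\,c_{i,u}/V_i
\]
to every $\xi_{i,u}$. By \eqref{eq:good} and $x\le2$,
\[
|\theta_{i,u}|\le\frac{4\xi_0|b_i|}{\sqrt{V_i}}\le\frac{\xi_0}2,\qquad
\sum_{i,u}\theta_{i,u}^2\le16\xi_0^2\cdot\frac{1600}\tau\le a\ln d=\ln\Lambda .
\]
Suppose that all $|\xi_{i,u}|\le\xi_0/2$. Then the shifted point stays inside the truncation box. The ratio of the shifted density to the original density at that point is
\[
\exp\Big(\sum\xi_{i,u}\theta_{i,u}+\frac12\sum\theta_{i,u}^2\Big).
\]
By Chebyshev's inequality, this expression exceeds $\Lambda$ with probability at most $4/\ln\Lambda=o(1)$. The expected number of pairs $(i,u)$ is at most $d^2$, and each has $|\xi_{i,u}|>\xi_0/2$ with probability at most $2d^{-3}$. Averaging over the weights $c_{i,u}$ gives \eqref{eq:ideal} with
\[
\widetilde\Delta(\bb)=\pr{\text{\eqref{eq:good} fails}\mid\bb}+4/\ln\Lambda+2/d .
\qedhere
\]
\end{proof}

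\subsection{From the tree to the network}

Let $L=\lfloor\log n/(20\log\log n)\rfloor$. Consider any test that declares the root to be in error on an event $\cA$, which may depend on its weights $\bb$ and its view of depth $L$. By Lemma~\ref{lem:hidden} and \eqref{eq:N}, given $\bb$ the test is wrong with probability at least
\begin{equation}
\label{eq:test}
\pi\big(1-\Lambda P^L_{\bb,0,0}(\cA)-\Delta_L(\bb)\big)+(1-\pi)P^L_{\bb,0,0}(\cA)\ge\pi\big(1-\Delta_L(\bb)\big).
\end{equation}
The average of this bound over $\bb$ is at least $7\pi/8$.

Return to the network, and condition on the rows and weights of all slots. Let $\chi_j\in[0,1]$ be the least error probability of a test for $e_j\neq0$ that uses the values $z_i$ at distance less than $2L$ from $j$. We measure distance in the graph of all slots, which can only help the test. The number $\chi_j$ depends only on the ball of radius $2L$ around $j$ and the slot weights of its columns. If this ball is a tree and $j$ is eligible, then the values $z_i$ separated from $j$ by an ineligible column are independent of $e_j$ and of the remaining values. They can be discarded, and what remains is a view of depth $L$.

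Explore the balls around two fixed columns in breadth-first order. Except with probability $n^{-\omega(1)}$, every row receives at most $2dn/m$ slots, and then the exploration has $O(\log^3n)^{L+1}=n^{0.15+o(1)}$ steps. At each step, both the probability of revisiting a node and the total variation error of replacing the binomial numbers of children by Poisson numbers are at most $n^{-0.85+o(1)}$. So the two balls can be coupled with two independent Poisson trees, with failure probability at most $n^{-1/2}$. By \eqref{eq:test},
\[
\E\chi_j\ge\tfrac78\alpha\pi-n^{-1/2},\qquad\operatorname{Cov}(\chi_j,\chi_{j'})=O(n^{-1/2})\quad(j\ne j').
\]
We have $\alpha\pi n=0.9t$ and $t=n^{1-o(1)}$. Chebyshev's inequality shows that, w.h.p., $\sum_j\chi_j\ge0.7t$ and the number of eligible columns is $(1+o(1))\alpha n$.

Fix such a network and any $L$-round algorithm. If the test ``$\widehat e_j\ge1/2$'' is wrong about whether $e_j\ne0$, then $|\widehat e_j-e_j|\ge1/2$. The expected number of such coordinates is therefore at least $0.7t$. The event $|\supp\be|>t$ has probability $e^{-\Omega(t)}$ and contributes $o(1)$ to this expectation. Hence some $\be$ with at most $t$ nonzero entries, all in $[1,2]$, leaves more than $t/2$ such coordinates. This proves Theorem~\ref{thm:lower}.\qed

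\bigskip
\noindent{\bf Concluding remarks} The two theorems differ by the factor $\log(2/\rho)$, which is $O(\log\log\log n)$ and is constant when $\Theta(m)$ errors are corrected. We do not know whether it can be removed. The results are asymptotic, and we have not optimized the constants. In particular, it remains open whether local recall can approach $m/2$ errors. Theorem~\ref{thm:lower} concerns i.i.d.\ weights on the random graph, and it does not exclude algorithms that fail to halve the errors within the stated number of rounds but succeed later. It would be interesting to know whether it holds for every sparse network.

\appendix
\section{Proof of Proposition~\ref{prop:learning}}
\label{app:learning}

Let $r_0=dn/m$, so that $r=1.1r_0$ and $r_0/\log n\to\infty$. By the Chernoff bound, w.h.p.\ every row has between $1$ and $r$ nonzero entries. Let $\bv\in\reals^m$ be a fixed vector with $s$ nonzero entries. If a column $B_j$ meets $\supp\bv$, then at most one choice of the sign of a common entry makes $\bv^TB_j$ vanish. Hence
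\begin{equation}
\label{eq:anti}
\pr{\bv^TB_j\ne0}\ge\tfrac12\big(1-(1-s/m)^d\big)\ge\tfrac14\min\{1,sd/m\}.
\end{equation}

\medskip\noindent{\em Only rows are kept.}
As in the uniqueness argument of \cite{SWW12}, we show that w.h.p.\ $\bv^TB$ has more than $r$ nonzero entries whenever $s=|\supp\bv|\ge2$. This also shows that $B$ has rank $m$.

First let $2\le s\le m/(10d)$, and fix a set of $s$ rows. A column has exactly one slot in this set with probability at least $0.9\,ds/m$. Except with probability $e^{-sr_0/20}$, there are at least $0.6\,sr_0>r$ such columns. Each of them gives a nonzero entry of $\bv^TB$, for every $\bv$ with this support. A union bound over the at most $m^s$ sets, and over $s$, settles this case.

For larger $s$, fix a set of $\lfloor r\rfloor$ columns and reveal the other columns one at a time. While the left kernel of the revealed columns contains a vector with more than $m/(10d)$ nonzero entries, the next column lowers its dimension with probability at least $1/40$, by \eqref{eq:anti}. The dimension can drop only $m=o(n)$ times. So such a vector survives to the end with probability $e^{-\Omega(n)}$. There are only $e^{o(n)}$ choices of the fixed set.

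\medskip\noindent{\em Every row is found.}
Fix a row $i$ and condition on its support, of size at most $r$. Since $|Q|=o(n)$, the set $Q$ avoids this support with probability at least
\[
(1-2|Q|/n)^r=e^{-O(d+\ln m)}=n^{-O(1)} .
\]
Given that it does, the columns in $Q$ are independent columns of the same model on the other $m-1$ rows. If they have rank $m-1$, then the trial returns row $i$.

Reveal these columns one at a time. A left kernel of dimension $s$ contains a vector with at least $s$ nonzero entries. By \eqref{eq:anti}, its dimension drops with probability at least $p_s=\frac14\min\{1,sd/m\}$ at each step. The number of columns needed for rank $m-1$ is thus dominated by a sum $\Gamma$ of independent geometric variables with parameters $p_1,\dots,p_{m-1}$. For $\theta=d/(8m)\le p_s/2$ we have
\[
\E(1-\theta)^{-\Gamma}=\prod_s\frac{p_s}{p_s-\theta}\le\exp\Big(\sum_s\frac{2\theta}{p_s}\Big)\le e^{d+1+\ln m}.
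\]
Therefore $\pr{\Gamma>|Q|}\le e^{-\theta|Q|+d+1+\ln m}\le m^{-2}$.

By Markov's inequality and a union bound over the rows, w.h.p.\ $B$ has the following property: for every $i$, at least half of the sets $Q$ that avoid row $i$ give rank $m-1$. Each trial then finds a given row with probability $n^{-O(1)}$, and polynomially many trials find all rows w.h.p.\qed

\end{document}
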